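# Learning from Realized Payoffs in Monotone Bayesian Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what the kernel rule of Beggs (2015) learns if players see only the payoffs they receive and never experiment. If signals have a smooth positive joint density, and actions have dominance regions and diminishing returns, the limiting dynamics are unchanged. If the signal is public, players mistake the effect of others' switches for the effect of their own. The outcome is found exactly, for any number of players, in generic symmetric binary-action games with an additive uniform signal and non-negative spillovers, given an exponential kernel and independent payoff noise. Cutoffs converge almost surely to a limit determined by a linear complementarity problem. With positive spillovers, the limit is an equilibrium only if actions are strict substitutes. With linear spillovers and complements, the externality internalized is a sawtooth function of the number of players.

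Keywords: Bayesian games, cutoff strategies, payoff-based learning, regression discontinuity, algorithmic collusion

## 1. Introduction

Beggs (2009, 2015) studies players who use cutoff strategies and move each cutoff towards the action that did better at nearby signals. His rule requires a player to know what he would have earned from actions he did not take. This paper asks what happens without that information.

It might seem that players must then experiment. A cutoff strategy, however, runs its own experiment. A player takes one action just below his cutoff and another just above it, so the jump in his average payoff there measures the gain from switching. This is a regression discontinuity design (see Hahn et al. (2001)), and it can be implemented by changing the sign of the kernel on one side.

Under Beggs's smoothness, dominance and diminishing-returns assumptions, the modified rule has the same limiting dynamics as his (Theorem 1). This is a routine extension. It relies on the fact that, when signals have a joint density, the distribution of others' actions does not jump at a player's cutoff.

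The main result concerns a public signal. A player whose cutoff is close to another's then credits his own switch with part of the effect of the other's. The size of this error depends on the distances between cutoffs, and these in turn respond to the error. Theorem 2 finds the outcome for generic symmetric games with two actions, an additive uniform signal and non-negative spillovers, assuming an exponential kernel and independent payoff noise. From any initial condition the ordered cutoffs converge almost surely to a deterministic limit. If the game is strictly supermodular and spillovers are positive, all but at most one of the players end up taking a strictly dominated action on an interval of signals.

In the linear case the limit is explicit. Suppose each of $p$ players may invest, and an investment gives $b_0>0$ to each other player who does not invest and $b_1>b_0$ to each who does. Efficiency requires a player to add $(p-1)b_0$ to his private gain when all others invest. If the remainder

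$$(p-1)b_0 \bmod (b_0+b_1)$$

lies strictly between $0$ and $b_1$, the learners add exactly this remainder. If it exceeds $b_1$, one player adds nothing and the rest add the excess.

Theorem 3 connects the two regimes in the linear game with $(p-1)b_0<b_1$, for general kernels. If signals are private but precise, play is nearly efficient while the bandwidth is large relative to the noise. It then moves to the cutoff selected in global games.

It is known that payoff-based learners may collude when their actions are correlated. Huck et al. (2004) and Hansen et al. (2021) give examples. Banchio and Mantegazza (2023) show that Q-learners can become coupled endogenously. Douglas et al. (2026) relate collusion between two bandit algorithms to the synchronicity of their actions, and conjecture that larger numbers weaken it. Light and Wang (2026) allow many sellers and prove convergence to a conjectural-variations equilibrium, taking the correlation of experiments as given. Here there are no experiments, the correlation is generated by the learning itself, and the limit is computed for every number of players.

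Steiner and Stewart (2008) show that learning by similarity can produce contagion like that in global games (Carlsson and van Damme (1993), Morris and Shin (2003)). Marinescu et al. (2022) use regression discontinuities to choose the threshold of a single decision-maker.

Section 2 describes the games and Section 3 the rule. Section 4 introduces the conditions which determine the limit. Section 5 contains the convergence results and Section 6 concludes. Proofs are in the Appendix.

## 2. The Static Game

Two environments are considered.

**Private signals.** This is the model of Beggs (2015). Player $i=1,\dots,p$ observes $t_i\in[0,1]$ and chooses from a finite ordered set of actions. His payoff $U_i(a,t)$ depends on all actions, all signals and a state $t_0\in[0,1]$. He switches from action $j-1$ to $j$ at the cutoff $k^i_j$. Let $V_i(j,t_i)$ be his interim payoff from $j$, given the others' cutoffs, and let $f_i$ be the density of $t_i$. The limiting dynamics of Beggs's rule are $\dot k=G(k)$, where

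$$G_{ij}(k)=-f_i(k^i_j)\left[V_i(j,k^i_j)-V_i(j-1,k^i_j)\right].$$

The following collects his Assumptions 1, 3, 6 and 7.

**Assumption 1** *Payoffs and the joint density of $t$ are continuously differentiable in $t$, and the density is positive. The game is supermodular with increasing beliefs or log-supermodular with affiliated beliefs. Each player's lowest action is strictly dominant at low enough signals and his highest at high enough signals. The gain from raising one's action from $j-1$ to $j$ is strictly decreasing in $j$.*

**A public signal.** There are $p\ge2$ players, who all observe $t$, uniform on $[0,1]$. Each invests ($a_i=1$) or not ($a_i=0$). If $r$ players invest in total, player $i$ receives

$$a_i\theta(t)+u_{a_i}(r).$$

He invests when $t>k_i$. Define

$$\delta_r=u_1(r)-u_0(r-1)\quad(1\le r\le p),\qquad e_r=u_0(r)-u_0(r-1)\quad(1\le r<p).$$

The $r$th investor gains $\theta(t)+\delta_r$ and confers a spillover $e_r$ on each non-investor. The game is strictly supermodular if $\delta_r$ is strictly increasing. Actions are strict substitutes if it is strictly decreasing.

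**Assumption 2** *(a) $\theta$ is strictly increasing and Lipschitz. (b) $e_r\ge0$ for all $r$. (c) There is an interval $I=[\underline k,\overline k]\subset(0,1)$ with*

$$\theta(\underline k)+\max u_1-\min u_0<0<\theta(\overline k)+\min u_1-\max u_0 .$$

Write $\hat k(y)=\theta^{-1}(-y)$ for the cutoff of a player who values investing at $\theta(t)+y$. In a supermodular game every common cutoff between $\hat k(\delta_p)$ and $\hat k(\delta_1)$ is an equilibrium, and investing is strictly dominated below $\hat k(\delta_p)$.

**Example 1** (*Linear Spillovers*) Let $u_0(r)=b_0r$ and $u_1(r)=b_1(r-1)$, with $0\le b_0<b_1$. Put $\gamma=b_1-b_0$, so that $\delta_r=\gamma(r-1)$ and $e_r=b_0$. The efficient cutoff and the cutoff selected in global games are

$$k^E=\hat k\big((p-1)b_1\big),\qquad k^L=\hat k\big((p-1)\gamma/2\big).$$

The payoffs in Example 3 of Beggs (2015) correspond to $p=2$, $b_0=0$ and $b_1=1$.

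## 3. Unobserved Payoffs

The game is played in periods $n=1,2,\dots$, with independent draws of the signals. Player $i$ observes only his signal $t_i(n)$ and his realized payoff $\pi_i(n)$, which includes an additive shock $\zeta_i(n)$. Let $K$ be a kernel and put $J(v)=2\operatorname{sgn}(v)K(v)$. Each of his cutoffs is revised to

$$k^i_j(n-1)-\frac{1}{nh_n}\,J\!\left(\frac{t_i(n)-k^i_j(n-1)}{h_n}\right)\pi_i(n).\tag{1}$$

A high payoff just above a cutoff lowers it, and a high payoff just below raises it. The range of the action just played is thus enlarged in proportion to what it earned.

The result of (1) is projected so that data are available on both sides of every cutoff. With private signals the projection is onto the set $\Sigma^d$ of ordered cutoffs at least $d$ from $0$, from $1$ and from the player's other cutoffs. In the binary game it is onto $I$. Initial cutoffs are arbitrary points of these sets.

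**Assumption 3** *(a) $K$ is an even probability density, non-increasing on $[0,\infty)$, with $K(v)\le Ce^{-|v|}$ for some $C$. (b) $h_n=n^{-\eta}$, where $0<\eta<1/2$. (c) The shocks are identically distributed, independent across players and periods and of the signals, and have mean zero and finite moments of all orders.*

The exact solution uses the exponential kernel $K(v)=e^{-|v|}/2$. Exponential similarity is axiomatized by Billot et al. (2008).

To see the mechanism, take this kernel in Example 1 with two players. Suppose $k_1\le k_2$ and let $\psi=e^{-(k_2-k_1)/h}$. Apart from $\theta$, the players' mean estimates of the gain from investing are

$$y_1=b_1\psi,\qquad y_2=\gamma+b_0\psi .$$

Since $y_2-y_1=\gamma(1-\psi)$, the cutoffs approach each other. Once they meet, each player perceives the joint gain $b_1$ and they move together to $k^E$. With more players the group may be unable to stay together.

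## 4. Balance Conditions

For $z=(\phi_r,\nu_r)_{r=1}^{p-1}$, with the convention $\phi_0=\phi_p=\nu_p=0$, define

$$y_r=\delta_r+\phi_{r-1}+\phi_r+\nu_r,\qquad \Delta_r=y_r-y_{r+1},\qquad \mu_r=e_r+\phi_{r-1}-\phi_r.\tag{2}$$

The first is defined for $1\le r\le p$ and the others for $1\le r<p$. Call $z$ **balanced** if

$$\phi_r,\ \nu_r,\ \Delta_r,\ \mu_r\ge0,\qquad \phi_r\Delta_r=\nu_r\mu_r=0\qquad(1\le r<p).\tag{3}$$

In the learning process $y_r$ will be the gain, apart from $\theta$, perceived by the player with the $r$th lowest cutoff. The variable $\phi_r$ measures how far his experience is confounded with that of the next player, and $-\nu_r$ is the rate at which a small gap between them grows. The condition $\phi_r\Delta_r=0$ says that players who stay close perceive the same gain. The condition $\nu_r\ge0$ says that a gap cannot be growing on average.

Write $H(z)=(\Delta,\mu)=Mz+H(0)$. Substituting from (2) shows that the quadratic terms in $z\cdot H(z)$ cancel. Hence $M$ is skew-symmetric and, for all $z$ and $z'$,

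$$z\cdot H(z')+z'\cdot H(z)=H(0)\cdot(z+z').\tag{4}$$

**Definition 1** *The game is regular if all balanced $z$ give the same vector $y$. This vector is denoted by $y^*$.*

**Lemma 1** *If $e_r\ge0$ for all $r$, there is a balanced $z^*$ with every component of $z^*+H(z^*)$ positive. The game is regular unless $(u_0,u_1)$ lies in a finite union of hyperplanes.*

By (4), the balanced vectors are those which minimize $H(0)\cdot z$ subject to $z\ge0$ and $H(z)\ge0$. So $y^*$ can be found by linear programming.

## 5. Convergence Results

### 5.1 Private Signals

**Theorem 1** *Under Assumptions 1 and 3, if $d>0$ is small enough, the limit set of $k(n)$ is almost surely a compact, connected, internally chain recurrent set of $\dot k=G(k)$. Play converges almost surely to an equilibrium if the game is strictly supermodular with increasing beliefs and has a unique equilibrium, or is a potential game with finitely many equilibria.*

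### 5.2 A Public Signal

**Theorem 2** *Suppose that Assumptions 2 and 3 hold, $K$ is exponential, the shocks have positive variance and the game is regular. Then almost surely every player's cutoff converges, and the $r$th lowest converges to $\hat k(y^*_r)$.*

The difficulty is that distances between cutoffs matter on the scale of the bandwidth, and on that scale they move much faster than the cutoffs themselves. The proof does not show that they settle down. It shows that the exponential kernel makes the relevant equations linear in $z$, so that only time averages are needed. The device is analogous to averaging in Lotka–Volterra systems (Hofbauer and Sigmund (1998)). The shocks prevent players from remaining together when it is unstable for them to do so.

**Corollary 1** *Under the assumptions of Theorem 2, suppose that every $e_r$ is positive.*

*(a) The limit is an equilibrium if and only if actions are strict substitutes.*

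*(b) If the game is strictly supermodular, no limiting cutoff exceeds $\hat k(\delta_p)$ and at least $p-1$ are strictly below it.*

*(c) If $u_1(r)+u_0(r)<u_1(p)+u_0(0)$ for $1\le r<p$, regularity is automatic and all cutoffs converge to the best common cutoff, $\hat k(u_1(p)-u_0(0))$.*

**Corollary 2** *In Example 1 let $b_0>0$, let $\omega=(p-1)b_0\bmod(b_0+b_1)$, and suppose that $\omega\notin\{0,b_1\}$. Then the game is regular. Under the other assumptions of Theorem 2, almost surely:*

*(a) if $\omega<b_1$, all cutoffs converge to $\hat k(\delta_p+\omega)$;*

*(b) if $\omega>b_1$, one cutoff converges to $\hat k(\delta_p)$ and the others to $\hat k(\delta_p+\omega-b_1)$.*

The outcome is therefore efficient exactly when $(p-1)b_0<b_1$. For larger groups the amount internalized stays below $b_1$, but it does not decline monotonically. With $b_0=2$ and $b_1=5$ the figures are as follows.

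| Players | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Externality $(p-1)b_0$ | 2 | 4 | 6 | 8 | 10 |
| Amount internalized | 2 | 4 | 1 | 1 | 3 |
| Players who internalize it | 2 | 3 | 3 | 5 | 6 |

### 5.3 Global Games

In Example 1, let payoffs now depend on a state $t_0$, uniform on $[0,1]$. Player $i$ observes $t_i=t_0+\sigma Z_i$. The $Z_i$ are independent of each other and of $t_0$, with a common log-concave density on $[-1,1]$.

**Theorem 3** *Suppose that Assumptions 2 and 3 hold and $(p-1)b_0<b_1$. For every $\varepsilon>0$ there are $N$ and $\sigma_0>0$ such that, if $0\le\sigma\le\sigma_0$, then with probability at least $1-\varepsilon$ every cutoff is*

*(a) within $\varepsilon$ of $k^E$ for all $n$ with $N\le n\le\sigma^{-1/\eta}/N$, and*

*(b) within $\varepsilon$ of $k^L$ for all $n\ge N\sigma^{-1/\eta}$.*

*When $\sigma=0$, (a) applies to all $n\ge N$.*

The proof shows that the cutoffs come together, after which each player perceives approximately the gain

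$$\theta+(p-1)\left[\kappa b_1+(1-\kappa)\gamma/2\right].$$

The weight $\kappa$ falls from one to zero with $h_n/\sigma$. This has the form of the *homo moralis* preferences of Alger and Weibull (2013), in which a player puts weight $\kappa$ on what would happen if others acted as he does. Here the weight is a statistical error.

## 6. Conclusion

In the games of Theorem 1, cutoff learning can dispense with both forgone payoffs and experiments. With a public signal the same rule can sustain strictly dominated actions, to an extent which has been calculated exactly for the exponential kernel. The paper does not determine the limit for large groups with other kernels, for asymmetric players, or for a public signal with more than two actions.

## Appendix

Norms are maximum norms, and $C$ and $c$ denote positive constants which may change from line to line. Put $\beta_n=1/(nh_n)=n^{\eta-1}$.

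### Proof of Lemma 1

Tucker (1956) shows that for any skew-symmetric matrix $A$ there is $v\ge0$ with $Av\ge0$ and $v+Av$ strictly positive. Apply this to

$$A=\begin{pmatrix}M&H(0)\\-H(0)^{\top}&0\end{pmatrix},\qquad v=(z^*,s).$$

The vector $z'$ with $\phi_r=0$ and $\nu_r=B(p-r)$ has $H(z')\ge0$ for large $B$. If $s=0$, then $Mz^*\ge0$ and $H(0)\cdot z^*<0$. This gives the contradiction

$$0\le z^*\cdot H(z')=-z'\cdot Mz^*+H(0)\cdot z^*<0.$$

So one may take $s=1$. Then $H(z^*)\ge0$ and $z^*\cdot H(z^*)=H(0)\cdot z^*\le0$, so $z^*$ is as required.

Let $D$ be the support of $z^*$. By (4), any balanced $z$ vanishes off $D$, and $H(z)$ vanishes on $D$. If $z\ne z^*$, the submatrix $M_{DD}$ is singular and $H(0)_D$ lies in its range. Since $H(0)$ is a surjective linear function of $(u_0,u_1)$, this confines payoffs to finitely many hyperplanes. ∎

### Proof of Theorem 1

By the dominance regions and diminishing returns, $G$ points strictly inward on every face of the set of ordered cutoffs (Beggs (2015), Lemma 4). By uniform continuity the same holds for $\Sigma^d$ when $d$ is small, and $\Sigma^d$ contains all equilibria.

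The function $f_i(t_i)V_i(j,t_i)$ is continuous in $t_i$, uniformly in the others' cutoffs. On $\Sigma^d$, player $i$ uses $j-1$ within $d$ below $k^i_j$ and $j$ within $d$ above it. As $J$ integrates to $-1$ and $1$ on the two half-lines,

$$h^{-1}E\left[J\big((t_i-k^i_j)/h\big)\pi_i\right]\to-G_{ij}(k)$$

uniformly on $\Sigma^d$ as $h\to0$. The martingale part of (1) converges, because its variances sum to at most $C\sum\beta_n^2h_n<\infty$.

The recursion thus has a Lipschitz mean field, vanishing bias and convergent noise. Its limit set is therefore compact, connected and internally chain recurrent for the projected differential equation (Kushner and Yin (1997), Theorems 5.2.3 and 5.2.5), which here is $\dot k=G(k)$. The proofs of Theorems 3 and 4 of Beggs (2015) use only this property of the process, and give the last statement. ∎

### Preliminaries for Theorems 2 and 3

Let $D^h_i(k)=h^{-1}E[J((t_i-k_i)/h)\pi_i]$ when the cutoffs are $k$. Let $J_i(n)$ be the kernel weight in (1), and put

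$$W_i(n)=J_i(n)\pi_i(n)-h_nD_i^{h_n}(k(n-1)),\qquad \Phi_n(k)=k-D^{h_n}(k)/n.$$

Then $k(n)$ is the projection of $\Phi_n(k(n-1))-\beta_nW(n)$ onto $I^p$. The $W(n)$ are martingale differences. Since $t_i$ has density at most one, their conditional absolute moments of order $j\ge2$ are at most $C_jh_n$.

Fix $\ell>0$. Let $n_m$ be the least $n$ with $\beta_1+\dots+\beta_n\ge\ell m$, and call the periods $n_m<n\le n_{m+1}$ **block** $m$. The sum of $\beta_n$ over a block tends to $\ell$, and $h_{n_m}\sim1/(\eta\ell m)$. Let $\mathcal G_m$ be the history up to $n_m$, and put

$$\rho_m=\frac{n_m^{-1/2}}{h_{n_m}},\qquad \xi_m=n_m^{1/2}\max_{n_m<n\le n_{m+1}}\Big|\sum_{l=n_m+1}^{n}\beta_lW(l)\Big|.$$

Since $\eta<1/2$, $\rho_m$ decays as a power of $m$, and $\beta_n^2\le1/n$. The inequalities of Doob and Rosenthal (Hall and Heyde (1980), Chapter 2) give, for every $j\ge1$,

$$E[\xi_m^{2j}\mid\mathcal G_m]\le C_j\left\{\Big(n_m\sum\beta_l^2h_l\Big)^j+n_m^j\sum\beta_l^{2j}h_l\right\}\le C_j',\tag{5}$$

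where the sums are over the block. By the Borel–Cantelli lemma, $\rho_m\xi_m\to0$ almost surely. The bounds in (5) do not depend on $\sigma$.

### Proof of Theorem 2

*The mean field.* Let $x_1\le\dots\le x_p$ be the ordered cutoffs, and put $R(t)=\#\{s:x_s<t\}$ and $\psi_r=e^{-(x_{r+1}-x_r)/h}$. Define

$$F_r^+=\int_0^\infty e^{-v}u_1(R(x_r+hv))\,dv,\qquad F_r^-=\int_0^\infty e^{-v}u_0(R(x_r-hv))\,dv.$$

For the player of rank $r$, $D^h$ equals $\theta_h(x_r)+F_r^+-F_r^-$, where

$$\theta_h(x)=\int_0^{(1-x)/h}e^{-v}\theta(x+hv)\,dv-u_1(p)e^{-(1-x)/h}+u_0(0)e^{-x/h}.$$

On $I$ the functions $\theta_h$ are uniformly Lipschitz and converge uniformly to $\theta$. The exponential form gives $F_p^+=u_1(p)$, $F_1^-=u_0(0)$ and

$$F_r^+=(1-\psi_r)u_1(r)+\psi_rF_{r+1}^+,\qquad F_{r+1}^-=(1-\psi_r)u_0(r)+\psi_rF_r^-.$$

Define $z=z(k,h)$ by

$$\phi_r=u_0(r)-F_{r+1}^-,\qquad \nu_r=F_r^+-u_1(r)-\phi_r.$$

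Then $y_r$ in (2) equals $F_r^+-F_r^-$. With $\lambda_r=u_0(r)+u_1(r)-F_r^--F_{r+1}^+$, the recursions yield

$$\begin{aligned}\phi_r&=\psi_r\,(u_0(r)-F_r^-),&\mu_r&=(1-\psi_r)(u_0(r)-F_r^-),\\ \nu_r&=-\psi_r\lambda_r,&\Delta_r&=(1-\psi_r)\lambda_r.\end{aligned}$$

By Assumption 2(b), $u_0(r)\ge F_r^-$. Also $\phi_r\Delta_r+\nu_r\mu_r=0$ for each $r$. So at every configuration

$$\phi\ge0,\qquad \mu\ge0,\qquad H(0)\cdot z=0.\tag{6}$$

Write $z(n)=z(k(n-1),h_n)$. Both $z$ and $D^h$ are bounded, and Lipschitz in $k$ with a constant $C_0/h$. Choose $\ell$ so that $e^{2C_0\ell}-1\le1/(4p)$.

*The boundary.* By Assumption 2(c), for large $n$ the drift of any cutoff near an end of $I$ points inward and has size at least $c/n$. The series $\sum\beta_nW(n)$ converges almost surely. Hence there is a fixed compact interval $I_1$, interior to $I$, which almost surely contains all cutoffs from some period on. Let $I_2$ be a compact interval, interior to $I$, with $I_1$ in its interior.

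*One block.* Fix $r<p$, and let $g=(x_{r+1}-x_r)/h_n$ and $q=1-e^{-g}$. Applying $\Phi_n$ and replacing $h_n$ by $h_{n+1}$ changes $g$ to

$$g'=g+\beta_nq\lambda_r+O(g/n).$$

Since $q\le g$, the map $\Phi_n$ preserves ranks for large $n$. Using $g/n\le\beta_n$ and $ge^{-g}\le q$, one obtains

$$q'=q\exp\{-\beta_n(\nu_r+o(1))\}\tag{7}$$

uniformly over configurations.

Let $q_m$ be the value of $q$ at $(k(n_m),h_{n_m+1})$, and let $\Lambda_m=-\sum\beta_n\nu_r(n)$, summed over block $m$. Suppose that $m$ is large, $k(n_m)\in I_2^p$ and $\xi_m\le1/\rho_m$. Cutoffs then move by $O(h_{n_m})$ in the block, so the projection is inactive. Let $\bar k(n)$ be the iterates of the $\Phi_n$ started at $k(n_m)$. Gronwall's inequality gives, throughout the block,

$$\Big|k(n)-\bar k(n)+\sum_{l=n_m+1}^n\beta_lW(l)\Big|\le\frac{n_m^{-1/2}\xi_m}{4p}.\tag{8}$$

Sorting does not increase distances. Hence (7) and (8) imply

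$$|q_{m+1}-e^{\Lambda_m'}q_m|\le C\rho_m\xi_m,\qquad \Lambda_m'=\Lambda_m+O(\rho_m\xi_m)+o(1).\tag{9}$$

The following lemma is proved below. It supplies the inequality missing from (6).

**Lemma A1** *For each $r<p$, almost surely*

$$\liminf_{N\to\infty}\ \inf_{N'\ge N}\ h_{N'}\sum_{n=N}^{N'}\beta_n\nu_r(n)\ge0.$$

*Limit paths.* Fix a sample path on which the almost sure statements above hold. Let $x(n)$ be the ordered vector of cutoffs. Since $\bar k$ preserves ranks and $\rho_m\xi_m\to0$, (8) gives

$$x_r(n_{m+1})-x_r(n_m)=-\sum_{n\text{ in block }m}\frac1n\big[\theta(x_r(n-1))+y_r(z(n))\big]+o(h_{n_m}).$$

The sum of $1/n$ over the block is asymptotic to $\ell h_{n_m}$, so the error is negligible.

Consider $x(\lfloor Ne^\tau\rfloor)$ and $z(\lfloor Ne^\tau\rfloor)$ as functions of $\tau$. Any sequence $N\to\infty$ has a subsequence along which the first converges locally uniformly to a Lipschitz path $x:\mathbb R\to I^p$, and the second converges weak-$*$ to a bounded function $\bar z$. As $y$ is affine in $z$,

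$$\dot x_r=-\theta(x_r)-y_r(\bar z)\quad\text{almost everywhere}.\tag{10}$$

The relations (6) are affine, so they hold for $\bar z$. Lemma A1 gives $\int_\tau^{\tau'}e^{\eta s}\bar\nu_r(s)\,ds\ge0$ for all $\tau<\tau'$. Hence $\bar\nu\ge0$ almost everywhere.

*Identification of the limit.* Take $z^*$ from Lemma 1. By (4) and (6),

$$\phi^*\cdot\Delta(\bar z)=-\nu^*\cdot\mu(\bar z)-\bar z\cdot H(z^*)\le0.\tag{11}$$

Put $\mathcal L=\sum_r\phi_r^*(x_{r+1}-x_r)\ge0$. By (10) and (11),

$$\dot{\mathcal L}\le-\sum_r\phi_r^*\big[\theta(x_{r+1})-\theta(x_r)\big].$$

If $\mathcal L$ were ever positive, then $\dot{\mathcal L}\le-c$ at all earlier times. This is impossible, because $\mathcal L$ is bounded on $\mathbb R$. So $x_r\equiv x_{r+1}$ whenever $\phi_r^*>0$, and for such $r$ equation (10) gives $\Delta_r(\bar z)=0$.

The left side of (11) therefore vanishes, and so do both terms on the right. Thus $H(\bar z)$ is zero in the components where $z^*$ is positive. In the other components $H(z^*)$ is positive and $\bar z$ is zero. It follows that, for almost every $\tau$, the vector $z^*+\varepsilon(\bar z(\tau)-z^*)$ is balanced when $\varepsilon>0$ is small. Regularity now gives $y(\bar z)=y^*$.

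Equation (10) becomes $\dot x_r=-\theta(x_r)-y_r^*$. Its only solution which stays in $I$ for all $\tau\in\mathbb R$ is the constant $\hat k(y_r^*)$. Every limit path is therefore the same constant, and $x(n)$ converges to it. Since increments tend to zero, each player's cutoff converges too. ∎

### Proof of Lemma A1

The first step uses the familiar idea that noise pushes a process off an unstable set (Pemantle (1990), Benaïm and Faure (2012)). The second selects times after which growth is sustained, in the manner of Pliss (1972).

*Step 1. For every $A$ there is $c(A)>0$ such that, for large $m$,*

$$P(q_{m+1}\ge A\rho_m\mid\mathcal G_m)\ge c(A)\quad\text{whenever }k(n_m)\in I_2^p.\tag{12}$$

Let $v_i$ be the rank of player $i$ at $n_m$, with ties broken arbitrarily. Since the shocks have positive variance, there is a bounded function $\varphi$ with $E\varphi(\zeta)=0$ and $E[\zeta\varphi(\zeta)]=1$. For a constant $B$, define a measure $\tilde P$ by giving each period of the block the conditional density

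$$1-B\rho_m\sum_iv_iJ_i(n)\varphi(\zeta_i(n)).$$

For large $m$ this lies in $[1/2,2]$. The second moment of $d\tilde P/dP$ is at most $\exp(CB^2\rho_m^2\sum h_n)\le\exp(C'B^2)$.

Under $\tilde P$ the conditional mean of $-W_i(n)$ is

$$B\rho_mv_iE[J_i(n)^2]=B\rho_mv_ih_n(1+o(1)).$$

Weighted by $\beta_n$ and summed over the block, these means total $B\ell n_m^{-1/2}v_i(1+o(1))$. With $\tilde P$-probability at least $1/2$, the centered partial sums are all at most $C_1n_m^{-1/2}$, where $C_1$ does not depend on $B$.

On that event $\xi_m\le pB\ell+C_1+o(1)$. By (8), the vector $n_m^{1/2}(k-\bar k)$ ends the block within $B\ell/4+3C_1$ of $B\ell v$. As $\bar k$ preserves ranks, every gap is then at least $(B\ell/2-6C_1)n_m^{-1/2}$. For large $B$ this implies $q_{m+1}\ge A\rho_m$. The Cauchy–Schwarz inequality converts the bound under $\tilde P$ into (12).

*Step 2. Growth over $T$ blocks.* Fix $\alpha\in(0,1)$. Choose $T$ large given $\alpha$, and then $m$ large given $T$. Constants $C$ depend on neither $\alpha$ nor $T$. Condition on $\mathcal G_m$ and suppose that $k(n_m)\in I_1^p$.

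Let $\hat\Lambda_j$ be the value of $\Lambda_{m+j}$ along the noise-free iterates started at $k(n_m)$. These numbers are bounded, and are non-random given $\mathcal G_m$. Let $\mathcal E$ be the event that $\xi_{m+j}\le\rho_m^{-1/2}$ for all $j<T$. By (5), $P(\mathcal E^c)\le CT\rho_m$.

On $\mathcal E$ the process stays in $I_2^p$ and within $o(h_{n_m})$ of the noise-free iterates. So $\Lambda_{m+j}=\hat\Lambda_j+o(1)$. With $Q_j=q_{m+j}/\rho_{m+j}$, (9) gives

$$Q_{j+1}\ge e^{\hat\Lambda_j-\alpha}Q_j-C\xi_{m+j}.$$

Put

$$s_j=\sum_{i<j}(\hat\Lambda_i-2\alpha),\qquad \Xi_j=C\sum_{i=j}^{T-1}e^{-\alpha(i-j)}\xi_{m+i}.$$

Iterating shows that on $\mathcal E$, whenever the bracket is positive,

$$Q_T\ge e^{s_T-s_j}\left[Q_j-e^{\,s_j-\min_{i\ge j}s_i}\,\Xi_j\right].\tag{13}$$

Write $a=\log(1+Q_0)$ and $s_*=\min_{j\le T}s_j\le0$. It is claimed that, with probability at least $1-\alpha^2$, the event $\mathcal E$ occurs and

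$$\log(1+Q_T)\ge a+s_T-2\alpha T.\tag{14}$$

There are three cases.

(i) Suppose $a+s_*\ge\alpha T$. For $j=0$ the bracket in (13) is at least $e^a[1-e^{-\alpha T}(1+\Xi_0)]$. Since $E\,\Xi_0\le C/\alpha$, this exceeds $e^a/2$ with probability tending to one as $T\to\infty$. This gives (14).

(ii) Suppose $a+s_*<\alpha T$ and $s_T\le s_*+\alpha T$. Then the right side of (14) is negative.

(iii) Suppose $a+s_*<\alpha T$ and $s_T>s_*+\alpha T$. For each level in $[s_*,s_*+\alpha T]$, take the last $j$ at which $s_j$ is at or below that level. The increments of $s_j$ are bounded, so this gives at least $\alpha T/C$ distinct indices. Each satisfies

$$s_j=\min_{i\ge j}s_i\le s_*+\alpha T.$$

By (13), it is enough that $Q_j\ge\Xi_j+1$ at one of them.

Choose $A$ so that $P(\Xi_j\le A-2\mid\mathcal G_{m+j})\ge1/2$ for every $j$. Choose $N$ so that $(1-c(A)/2)^N\le\alpha^2/3$, and then $L$ so that $NCe^{-\alpha L}/\alpha\le\alpha^2/3$. For large $T$ one can pick $N$ of the indices which are positive and more than $L+1$ apart.

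Call a chosen $j$ a success if $Q_j\ge A$ and the first $L$ terms of $\Xi_j$ sum to at most $A-2$. Its outcome is determined before block $m+j'-1$ begins, where $j'$ is the next chosen index. By (12), it is a success with probability at least $c(A)/2$ given $\mathcal G_{m+j-1}$, provided the process is then in $I_2^p$. So the probability that $\mathcal E$ occurs with no success is at most $\alpha^2/3$. By Markov's inequality, the probability that the remaining terms of some chosen $\Xi_j$ sum to more than one is also at most $\alpha^2/3$. This proves the claim.

*Step 3. Summation.* Put $\Gamma_m=\log(\rho_m+q_m)$, so that $|\Gamma_m|\le C\log m$. Define

$$Y_m=\Gamma_{m+T}-\Gamma_m-\sum_{j<T}\Lambda_{m+j}$$

if $k(n_m)\in I_1^p$, and $Y_m=0$ otherwise.

On $\mathcal E$, (9) gives $|Y_m|\le C\sum_{j<T}(1+\xi_{m+j})$. Off $\mathcal E$, $|Y_m|\le C(T+\log m)$. Hence $E[Y_m^2\mid\mathcal G_m]\le CT^2$ for large $m$. By Step 2, $Y_m\ge-5\alpha T$ with conditional probability at least $1-\alpha^2$. The Cauchy–Schwarz inequality then gives

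$$E[Y_m\mid\mathcal G_m]\ge-C\alpha T.$$

Sum over multiples of $T$ and apply the strong law for martingale differences with bounded variances. Almost surely, for all large $m\le m'$,

$$\sum_{m\le j<m'}\Lambda_j\le C\alpha m'+o(m').$$

Since $m'$ is of order $1/h_{n_{m'}}$ and $\alpha$ is arbitrary, the lemma follows. ∎

### Proof of Corollary 1

Work with $z^*$ from Lemma 1. If $\phi_r=0$, then $\Delta_r>0$. Also $\mu_r\ge e_r>0$, so $\nu_r=0$.

(a) If $\delta_r$ is strictly decreasing, $z=0$ is balanced and $y^*=\delta$. Wherever exactly $r$ players invest, $\theta+\delta_r\ge0\ge\theta+\delta_{r+1}$, with undefined terms omitted. So the limit is an equilibrium.

Otherwise some $\phi_r$ is positive, since $\phi=0$ would give $y^*=\delta$ and $\Delta>0$. Take the largest such $r$. Then $y^*_{r+1}=\delta_{r+1}+\phi_r>\delta_{r+1}$, and $y^*_{r+1}>y^*_{r+2}$ if $r+1<p$. Just above $\hat k(y^*_{r+1})$ exactly $r+1$ players invest, and each would gain by not doing so.

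(b) The $y_r^*$ are non-increasing in $r$. Moreover $y^*_p=\delta_p+\phi_{p-1}\ge\delta_p$ and $y^*_{p-1}=\delta_p+\phi_{p-1}+\Delta_{p-1}>\delta_p$.

(c) Take $\phi_r=u_0(r)-u_0(0)$ and $\nu_r=u_1(p)+u_0(0)-u_1(r)-u_0(r)$. These are positive and give $H=0$ and $y_r=u_1(p)-u_0(0)$. By (4), every balanced vector has $H=0$. The equations $\mu=0$ determine $\phi$ and hence $y_p$, and $\Delta=0$ then determines $y$. ∎

### Proof of Corollary 2

Let $S=b_0+b_1$ and take any balanced $z$. Divide the ranks into maximal groups on which $y_r$ is constant. At a boundary between groups $\Delta_r>0$, so $\phi_r=0$, $\mu_r>0$ and $\nu_r=0$.

Consider a group of size $n$ with highest rank $s$. Relabel its members $1,\dots,n$, so that $\phi_0=\phi_n=\nu_n=0$. Put $w=\phi_{n-1}\ge0$. The group's common value of $y$ is $\gamma(s-1)+w$, and

$$\nu_i=\gamma(n-i)+w-\phi_{i-1}-\phi_i.$$

Let $v_i=\gamma(n-i)+w-b_0-2\phi_{i-1}$. For $i<n$ one finds $\nu_i-\mu_i=v_i$ and $\nu_i+\mu_i=v_{i+1}+S$. Since $\nu_i\mu_i=0$,

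$$v_{i+1}=|v_i|-S,\qquad v_1=\gamma(n-1)+w-b_0,\qquad v_n=-w-b_0.$$

If $n=1$, then $w=0$. If $n\ge2$, then $v_n\ge-S$, so $w\le b_1$. Also $v_n\equiv\pm v_1-(n-1)S\pmod{2S}$. The two signs give, respectively,

$$w\equiv(n-1)b_0\pmod S\qquad\text{or}\qquad nb_0\equiv0\pmod S.\tag{15}$$

Next, $\gamma n+w\ge b_1$ whenever $n\ge2$. In the second case of (15), $\gamma n=nS-2nb_0$ is a positive multiple of $S$. In the first, $w=(n-1)b_0-jS$ for an integer $j\ge0$. Since $w\ge0$ and $S>2b_0$, one has $n\ge2j+2$. Therefore

$$\gamma n+w=(n-j)b_1-(j+1)b_0\ge b_1.$$

If a group $(n,w)$ is followed by a group $(n',w')$, then $w>\gamma n'+w'$, because $y$ falls between them. This forces $n'=1$ and $w>\gamma$, and so $n\ge2$. No group can therefore have a neighbor on both sides. Either there is one group, or there is a group of $p-1$ followed by a single player.

The condition $\omega\notin\{0,b_1\}$ rules out the second case of (15) for $n=p-1$ and $n=p$. With one group, $w=\omega$, which requires $\omega<b_1$. With two, $w+b_0$ lies in $(b_1,S]$ and is congruent to $\omega$, so $\omega=w+b_0>b_1$. The lower group then has

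$$y=\gamma(p-2)+w=\delta_p+\omega-b_1,$$

and the last player has $y=\delta_p$. In either case $y$ is determined, so the game is regular and Theorem 2 applies. ∎

### Proof of Theorem 3

Let $V$ have density $2K$ on $(0,\infty)$, and put $X=hV+\sigma(Z_2-Z_1)$, with $V$ independent of the $Z_i$. On $[\sigma,1-\sigma]$ the signal $t_i$ has density one and is independent of the $Z_j$. Other signals receive exponentially small weight. Hence, uniformly on $I^p$,

$$D_i^h(k)=\theta(k_i)+\sum_{j\ne i}\chi(k_i-k_j)+O(h+\sigma),\qquad \chi(v)=b_1P(X>-v)-b_0P(X<v).$$

The variable $|X|$ has the law of the absolute value of a sum of two independent symmetric variables, one unimodal and the other log-concave. Such a sum is unimodal (Ibragimov (1956)), so $|X|$ has a non-increasing density. Consequently $X$ gives any interval of length $g$ probability at most $P(|X|<g)$.

Let $g=k_j-k_i>0$. One has $\chi(g)-\chi(-g)=\gamma P(|X|<g)$, and each third player lowers $D_j^h-D_i^h$ by at most $b_0P(|X|<g)$. Thus

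$$D_j^h-D_i^h\ge\big[b_1-(p-1)b_0\big]P(|X|<g)-O(h+\sigma).$$

Fix $\alpha>0$ and put $s_n=\alpha(h_n+\sigma)$. When $g\ge s_n$,

$$P(|X|<g)\ge P(V<\alpha)\,P(|Z_2-Z_1|<\alpha)>0.$$

So for large $n$ and small $\sigma$, the drift of $g$ is then at most $-c/n$, where $c$ depends on $\alpha$.

Fix a small $\varepsilon'>0$. By (5), for $N$ large and every $\sigma$, the following holds with probability at least $1-\varepsilon$. For all $N^{1/4}\le n\le n'$,

$$\Big|\sum_{n<l\le n'}\beta_lW(l)\Big|\le\varepsilon'\big(h_n+\log(n'/n)\big).$$

Work on this event. The projection cannot increase a positive gap, so $g(n)\le s_n$ for some $n$ between $N^{1/4}$ and $N^{1/2}$. Given $n'\ge N^{1/2}$, let $n$ be the last period up to $n'$ with $g(n)\le s_n$. Then

$$g(n')\le s_n+C/n-c\log(n'/n)+2\varepsilon'\big(h_n+\log(n'/n)\big)\le2s_{n'}$$

if $\varepsilon'$ is small and $N$ is large, since $h_n-h_{n'}\le h_n\log(n'/n)$. This applies to every ordered pair of players.

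The density of $X/(h+\sigma)$ is bounded uniformly in $h$ and $\sigma$. So from period $N^{1/2}$ on,

$$D_i^{h_n}=\theta(k_i)+(p-1)\chi(0)+O(\alpha+h_n+\sigma).$$

Here $\chi(0)=\kappa b_1+(1-\kappa)\gamma/2$, with $\kappa=P(\sigma|Z_2-Z_1|<h_nV)$. As $N\to\infty$, $\kappa\to1$ uniformly for $n\le\sigma^{-1/\eta}/N$, and $\kappa\to0$ uniformly for $n\ge N^{1/2}\sigma^{-1/\eta}$.

Choose $\alpha$ and $\sigma_0$ small and $N$ large. In the first range, from period $N^{1/2}$ on, any cutoff more than $\varepsilon/2$ from $k^E$ drifts towards it by at least $c/n$ per period. In the second range the same holds for $k^L$. Apply the last-exit argument just used to $\pm(k_i-k^E)$ and $\pm(k_i-k^L)$. After $n$ has grown by a further factor $N^{1/2}$, it gives (a) and (b). ∎
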